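# Approximation Limits for Interacting Submodular Groupings

Claude

*Autonomous unpublished manuscript*

## Abstract

Cotter et al. (2018) score a grouping of a finite set into $m$ blocks by its worst pair of blocks, and give a guarantee that holds for a constant fraction of the pairs. We ask what can be guaranteed for every pair, and more generally for the union of every $r$ blocks, under one normalized monotone submodular function.

For partitions without block constraints, we determine the best polynomial-time ratio in the value oracle model up to a logarithmic factor: it is $1/r+r/m$. When $r=\omega(\sqrt{m\log m})$, it is exactly $(1+o(1))\,r/m$. The lower bounds hold for matroid rank functions, and a single efficiently computable partition attains $r/m$ for all $r$ at once.

For each fixed $r\ge2$, we show that beating $(2r-1)/r^2$ is NP-hard. This constant, $3/4$ for pairs, is the exact threshold when the blocks come from an explicit list and may overlap. Finally, for the average over pairs in an unconstrained partition, the exact oracle threshold is $1-2/e^2$.

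## 1. Introduction

Submodular functions are a standard measure of information in machine learning, with uses in summarization (Lin & Bilmes, 2011), sensor scheduling (Krause et al., 2009), and the distribution of training data (Wei et al., 2015). Cotter et al. (2018) proposed using them to score blocks of data jointly, so that different blocks do not repeat each other. We study how far the guarantees for such objectives can be improved.

Throughout, $V$ has $n$ elements and $f:2^V\to\mathbb R_+$ is *normalized* ($f(\emptyset)=0$), *monotone*, and *submodular* ($f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$). A *grouping* is a tuple $\pi=(A_1,\dots,A_m)$ of possibly empty subsets of $V$, called *blocks*. It is a *partition* if each element lies in exactly one block. For $I\subseteq[m]$, write $A_I=\bigcup_{i\in I}A_i$. We call $f(A_I)$ an interaction of *order* $|I|$.

Pairs do not detect all redundancy. Suppose that $f$ counts the topics in a set of news articles. Three blocks covering {sport, weather}, {sport, finance} and {weather, finance} score two individually and three in pairs. So do three blocks covering {sport, weather}, {sport, finance} and {sport, travel}. In the first grouping, however, any two blocks make the third useless.

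Sections 1.1 and 1.2 describe our results and their uses, Section 2 reviews earlier work, and Section 3 fixes the models. Section 4 gives the lower bounds and Section 5 the algorithms. Section 6 returns to the pairwise case. All proofs are in the appendices.

### 1.1. Contributions and Objectives

For $1\le r\le m$, the robust and average objectives of order $r$ are

$$F_r(\pi)=\min_{|I|=r}f(A_I),\qquad \bar F_r(\pi)=\binom mr^{-1}\sum_{|I|=r}f(A_I).$$

Order one is the homogeneous problem of Wei et al. (2015), and order two is the union interaction of Cotter et al. (2018). Theorem 1 of the latter paper applies at every fixed order. Given an $\alpha$-approximate subroutine, it brings an $(\alpha-\gamma)/(1-\gamma)$ fraction of the terms to about $\gamma$ times the optimum. These constants do not depend on $r$, but the remaining terms are uncontrolled, so nothing follows about $F_r$ itself.

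The **first contribution** is a query lower bound for $F_r$ over unconstrained partitions (Theorem 1). In particular, at $r\approx\sqrt m$, polynomially many queries give ratio only $O(\log m/\sqrt m)$.

The **second contribution** is an algorithm with ratio $r/m$ for all orders simultaneously (Theorem 3). Together with a simple reduction to order one, it shows that the lower bound is sharp up to:

- a factor $1+o(1)$ for $r=\omega(\sqrt{m\log m})$;
- a constant factor for $r\le m^{1/2-\delta}$, for each fixed $\delta>0$ and polynomial query budget;
- a logarithmic factor for all $r$.

Thus the problem first becomes harder as the order grows, and then easier.

The **third contribution** is NP-hardness beyond $(2r-1)/r^2$ for every fixed $r\ge2$ (Theorem 2). It holds for partitions, and also for overlapping blocks chosen from a list, where we match it exactly (Theorem 4). The average objective behaves differently: over unconstrained partitions, its optimal ratio tends to one as $r$ grows (Theorem 5).

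### 1.2. Applications

**Training with stragglers:** If data is divided among $m$ machines and an update uses the first $r$ replies, then $F_r$ is the information that the update is certain to see. Theorem 3 does not need to know $r$ in advance.

**Partially evaluated ensembles:** If each block is the feature set of a model and only $r$ models are evaluated, then $F_r$ is the worst-case quality of the features consulted.

## 2. Previous Work

For $F_1$ over partitions, Krause et al. (2009) gave a constant ratio, and Wei et al. (2015) gave a fast greedy algorithm with ratio $1/m$. The best ratio we know in the literature is $2/5$ (Boehmer, 2026). Achieving $1-1/e+\epsilon$ is NP-hard (Khot et al., 2008). For $\bar F_1$, a random partition attains $1-1/e$ (Vondrák, 2008). Orlin et al. (2018) and Bogunovic et al. (2017) choose one set that survives the removal of elements. In our partition problem every element is used, and whole blocks are removed.

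We borrow several ideas. The hidden low-rank set in Theorem 1 is from Svitkina & Fleischer (2011) and Goemans et al. (2009). Theorem 2 uses clique constraints as in Chekuri & Khanna (2004), random hypergraphs of high girth (Erdős & Hajnal, 1966), and a product like that of Kun (2013). It also uses a rank function modeled on the predimension of Hrushovski (1993) and the switching argument of Erdős & Sachs (1963).

Algorithm 1 adapts simultaneous eating in a polymatroid (Fujishige et al., 2018), and Theorem 4 adapts greedy dispersion (Ravi et al., 1994). Theorem 5 applies the symmetry gap method (Vondrák, 2013). Its limiting constant also appears in maximum multi-coverage (Barman et al., 2020).

To our knowledge, the following are new: (i) hardness that grows with the order of interaction; (ii) the ratio $r/m$ and its optimality; and (iii) the exact thresholds for pairs.

## 3. Approach

Unless $f$ is given explicitly, algorithms access it through value queries, whose answers are rationals of polynomial bit length. Let $\mathrm{OPT}_r$ be the maximum of $F_r$ over feasible groupings. An algorithm has *ratio* $\alpha$ if its expected value is at least $\alpha$ times the optimum on every instance.

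Our lower bounds in Section 4 use $n<2m$, which forces a partition to have many blocks of size at most one. The difficulty lies in deciding which elements can safely be left alone.

### 3.1. Partitions, Packings, and Coverings

By default, every partition is feasible. Packings, whose blocks are disjoint but need not cover $V$, give the same problem by monotonicity. Our partition algorithms also handle coverings in which each $v$ lies in at most $k_v\le m$ blocks: replace $v$ by $k_v$ copies, and evaluate a set of copies by applying $f$ to the originals.

### 3.2. Block Constraints

In the *list model*, the input includes a family $\mathcal B\subseteq2^V$, and a grouping is any tuple of $m$ members of $\mathcal B$. Blocks may overlap or repeat, and need not cover $V$. This includes a common constant bound on block size, as in Section 6.2 of Cotter et al. (2018).

## 4. Hardness of Cross-block Interaction

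Fix integers $1\le a\le r$ and $s,\rho\ge0$, and a probability $p$. Let $|V|=m+s$, and let $R$ contain each element independently with probability $p$. Define

$$f_R(S)=\min\{|S|,\ a,\ \rho+|S\setminus R|\}.$$

This is the rank function of the matroid whose independent sets satisfy $|S|\le a$ and $|S\cap R|\le\rho$. A partition chosen with knowledge of $R$ can spread $V\setminus R$ over distinct blocks. One chosen without that knowledge puts some of these elements together, leaving too many blocks inside $R$.

**Lemma 1.**

1. *If $|R|\le s+r-a$, then $\mathrm{OPT}_r=a$.*
2. *For a fixed set $S$, $\Pr[f_R(S)\ne\min\{|S|,a\}]\le\Pr[\mathrm{Bin}(a,p)>\rho]$.*
3. *For a fixed partition $\pi$, the number $Z$ of blocks contained in $R$ is a sum of independent indicators with mean at least $pm-p(1-p)s$. If $Z\ge r$, then $F_r(\pi)\le\rho$.*

*Proof.* In Appendix A. □

Two choices of parameters give the two halves of the bound.

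**Theorem 1.** *In each case below, there is a distribution over matroid rank functions on at most $3m/2$ elements for which the inequality holds for every randomized algorithm that makes at most $Q$ queries and outputs a partition $\pi$.*

*(a) For $\epsilon\in(0,1]$ and $1\le r\le m$, with $c=(\epsilon/10)^6/6$,*

$$\Pr\Big[F_r(\pi)\ge(1+\epsilon)\frac rm\,\mathrm{OPT}_r\Big]\le(Q+2)\,e^{-cr^2/m}.$$

*(b) For $m\ge24r$ and any integer $K\ge1$,*

$$\Pr\Big[F_r(\pi)\ge\frac Kr\,\mathrm{OPT}_r\Big]\le\frac{Q}{K!}\Big(\frac{4r^2}{m}\Big)^K+2e^{-r/4}.$$

*Proof.* In Appendix A. □

### 4.1. Explicit Functions of Fixed Order

For fixed $r$, Theorem 1 says nothing once the query budget is a large enough polynomial. We therefore give a second construction, in which all the redundant sets are visible but avoiding them is NP-hard.

A *cycle* of length $\ell\ge2$ in a hypergraph is a cycle of length $2\ell$ in its vertex–edge incidence graph. The *girth* is the least length of a cycle.

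**Lemma 2.** *For each $r\ge2$ there is a constant $\Delta$ such that the following is NP-hard for every constant $k_0$. The input is an $r$-uniform hypergraph $G$ on $n$ vertices, of maximum degree at most $\Delta$ and girth greater than $2r$, and an integer $k$. Both $n$ and $k$ are even, and $k_0\le k\le n/2$. Distinguish:*

- *Yes: some set $T$ of $k$ vertices meets each edge at most once.*
- *No: every set of at least $k/(2r)$ vertices contains an edge.*

*Proof.* In Appendix B. □

Let $d\in\{1-1/r,\,1\}$. A *subhypergraph* $(U,\mathcal E)$ consists of a vertex set $U$ and some edges contained in $U$. Its *cost* is its number of connected components plus $d|\mathcal E|$. Define

$$f_d(S)=\min\Big\{r,\ \min_{(U,\mathcal E):\,U\supseteq S}\mathrm{cost}(U,\mathcal E)\Big\}.$$

Every edge has value at most $1+d$.

**Lemma 3.** *If $G$ is $r$-uniform with girth greater than $2r$, then $f_d$ is normalized, monotone and submodular. It is computable in polynomial time for fixed $r$, and $f_1$ is a matroid rank function.*

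*Proof.* In Appendix B. □

In the Yes case, the elements of $T$ will be singleton blocks. The others must be paired without creating new redundancy.

**Lemma 4.** *Let $G$ be $r$-uniform, with maximum degree at most $\Delta$ and girth greater than $2r$, and put $b=(r(\Delta+1))^{2r}$. Any vertex set $W$ of even size at least $6b$ can be split into pairs such that adding them as edges keeps the girth greater than $2r$.*

*Proof.* In Appendix B. □

**Theorem 2.** *For every fixed $r\ge2$, it is NP-hard to distinguish $\mathrm{OPT}_r=r$ from $\mathrm{OPT}_r\le2-1/r$ for an explicitly given $f$. This holds over partitions, and also in the list model with $\mathcal B$ the sets of size at most one. Hence no deterministic polynomial-time algorithm has ratio greater than $(2r-1)/r^2$ in either model unless $\mathrm P=\mathrm{NP}$. For matroid rank functions and $r\ge3$, the same holds with gap $r$ versus $2$, and ratio $2/r$.*

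*Proof.* In Appendix B. □

## 5. Algorithms and Optimization

Let $P=\{y\in\mathbb R_+^V: y(S)\le f(S)\text{ for all }S\}$, where $y(S)=\sum_{v\in S}y_v$. Call $S$ *tight* if $y(S)=f(S)$. In Algorithm 1, every block raises the weight of its newest element at the same speed. A block receives another element only when its newest one lies in a tight set.

> **Algorithm 1.** One partition for all orders.
>
> 1. If $n\le m$, put the elements in distinct blocks and stop.
> 2. Choose distinct $h_1,\dots,h_m\in V$. Set $A_i=\{h_i\}$ and $y=0$.
> 3. For each remaining element $v$:
>    - With $H=\{h_1,\dots,h_m\}$, replace $y$ by $y+\theta\mathbf 1_H$ for the largest $\theta\ge0$ that keeps it in $P$.
>    - Choose $i$ such that $h_i$ lies in a tight set. Add $v$ to $A_i$ and set $h_i=v$.

**Theorem 3.** *Algorithm 1 runs in deterministic polynomial time. Its partition satisfies, for every $1\le r\le m$,*

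$$F_r(\pi)\ \ge\ \frac rm\min_{|D|\le m-r}f(V\setminus D)\ \ge\ \frac rm\,\mathrm{OPT}_r.$$

*Proof.* In Appendix C. □

For small $r$, it is better to reduce to order one and apply the algorithm of Boehmer (2026).

**Lemma 5.** *Over partitions, $F_r$ can be approximated within $2/(5r)$ in polynomial time.*

*Proof.* In Appendix C. □

**Corollary 1.** *Over partitions, ratio $\max\{r/m,\,2/(5r)\}$ is attainable in polynomial time. Conversely, for fixed $q$ and $m\ge2$, an algorithm making at most $n^q$ queries has ratio at most:*

1. *$(1+o(1))\,r/m$, if $r^2/(m\log m)\to\infty$;*
2. *$O_{q,\delta}(1/r)$, if $r\le m^{1/2-\delta}$ for a fixed $\delta>0$;*
3. *$O_q(r/m+(\log m)/r)$, for all $r$.*

*Proof.* In Appendix C. □

The ratio $r/m$ cannot be extended to block-specific matroid constraints. Adding $z$ blocks that are constrained to be empty turns an instance with parameters $(r,m)$ into an equivalent one with parameters $(r+z,m+z)$. Taking $r=\lceil\sqrt m\rceil$ and $z=m-2r$ gives instances whose order is half the number of blocks, but on which the ratio is still $O(\log m/\sqrt m)$.

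In the list model, Theorem 2 is exact.

**Theorem 4.** *In the list model, for all $2\le r\le m$, ratio $(2r-1)/r^2$ is attainable deterministically in time polynomial in $n$, $m$ and $|\mathcal B|$.*

*Proof.* In Appendix C. □

Finally, let $\gamma_{r,m}=\frac1r\,\mathbb E\min\{r,X\}$, where $X\sim\mathrm{Bin}(m,r/m)$. Since $\mathbb E(r-X)^+=\frac12\mathbb E|X-r|\le\frac12\sqrt r$, we have $\gamma_{r,m}\ge1-1/(2\sqrt r)$.

**Theorem 5.** *A uniformly random partition has ratio $\gamma_{r,m}$ for $\bar F_r$. For fixed $r$, $m$ and $\epsilon>0$, no algorithm making polynomially many queries has ratio $\gamma_{r,m}+\epsilon$ over partitions, for either $\bar F_r$ or $F_r$.*

*Proof.* In Appendix D. □

## 6. Case Study: Pairs of Blocks

We now set $r=2$, and consider the union interaction of Cotter et al. (2018) on its own.

### 6.1. Overlapping Blocks

In the list model, the bi-criterion relaxation can be removed: every pair can be brought to $3/4$ of the optimum. No larger constant is possible unless $\mathrm P=\mathrm{NP}$.

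### 6.2. Partitioning

For the average term, the reduction of Cotter et al. to a matroid constraint gives $1-1/e\approx0.632$ with the best general subroutine. A direct calculation gives

$$\gamma_{2,m}=1-2(1-1/m)(1-2/m)^{m-1}.$$

This is always at least $1-2/e^2\approx0.729$, and tends to it as $m\to\infty$. So their guarantee can be improved to $1-2/e^2$ for all $m$, and no further with polynomially many queries. For the robust term, the best constant lies between $1/5$ and $1-2/e^2$.

### 6.3. Discussion

Two gaps remain for partitions. At fixed order, the ratios $2/(5r)$ and $(2r-1)/r^2$ differ by a factor below five, and we have not determined the constant. Near $r=\sqrt m$, the bounds in Corollary 1 differ by a logarithmic factor.

## A. Query Lower Bounds

**Proof of Lemma 1.** (1) There are at least $m-r+a$ elements outside $R$. Put $m-r+a\le m$ of them in distinct blocks, and place all other elements arbitrarily. Any $r$ blocks contain at least $a$ elements outside $R$, so they have the maximum value $a$.

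(2) Fix $S'\subseteq S$ of size $\min\{|S|,a\}$. If $|S'\cap R|\le\rho$, then $S'$ is independent and $f_R(S)=\min\{|S|,a\}$.

(3) The events $A_i\subseteq R$ are independent, with probabilities $p^{|A_i|}$. By convexity, $p^j\ge p-(j-1)p(1-p)$ for all integers $j\ge0$, since the right side is the line through the values at $j=1$ and $j=2$. Summing, and using $\sum_i(|A_i|-1)=s$, gives the bound on the mean. Finally, every subset of $R$ has value at most $\rho$. □

**Proof of Theorem 1.** Fix the algorithm's random bits and run it on $S\mapsto\min\{|S|,a\}$. This determines its queries and output independently of $R$. On $f_R$, the run is the same unless one of those queries has a different answer. By Lemma 1, we have $F_r(\pi)\le\rho$ and $\mathrm{OPT}_r=a$, except with probability at most

$$Q\Pr[\mathrm{Bin}(a,p)>\rho]+\Pr[|R|>s+r-a]+\Pr[Z<r].\tag{1}$$

We use the following Chernoff bounds for a sum $X$ of independent indicators and $0\le t\le\mu$. If $\mathbb EX\le\mu$, then $\Pr[X\ge\mu+t]\le e^{-t^2/(3\mu)}$. If $\mathbb EX\ge\mu$, then $\Pr[X\le\mu-t]\le e^{-t^2/(2\mu)}$.

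*(a)* Put $\eta=\epsilon/10$ and $\beta=r/m$. If $(1+\epsilon)\beta>1$, any instance with positive optimum suffices. If $r<\eta^{-3}$, the claimed bound exceeds one. Assume neither holds, and set

$$s=\lfloor\eta r\rfloor,\qquad a=\lfloor3\eta^2s\rfloor,\qquad\rho=\lceil(1+\epsilon)\beta a\rceil-1,\qquad p_0=(1+3\eta)\beta.$$

Then $1\le\eta^3r\le a\le s\le\eta r$ and $\rho<(1+\epsilon)\beta a$. Also

$$1-p_0\ge\frac{7\eta}{1+10\eta}\ge3\eta,\qquad p_0(m-s)\ge(1+3\eta)(1-\eta)r\ge r+a.$$

By continuity, we can choose $p\in(0,p_0]$ with $pm-p(1-p)s=r+a$. Then $\mathbb EZ\ge r+a$. Since $s(1-p)^2\ge9\eta^2s\ge3a$,

$$\mathbb E|R|=p(m+s)=r+a+s-s(1-p)^2\le s+r-2a.$$

Both $r+a$ and $s+r-2a$ lie in $[a,2r]$. So each of the last two terms of (1) is at most $e^{-a^2/(6r)}\le e^{-cr}\le e^{-cr^2/m}$.

For the first term, $\rho+1\ge(1+10\eta)\beta a\ge(1+5\eta)p_0a$. Hence

$$\Pr[\mathrm{Bin}(a,p)>\rho]\le e^{-25\eta^2p_0a/3}\le e^{-8\eta^5r^2/m}\le e^{-cr^2/m}.$$

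*(b)* Take $a=r$, $s=\lfloor m/2\rfloor\ge12r$, $\rho=K-1$ and $p=4r/m$. Then $\mathbb E|R|\le6r$ and $\mathbb EZ\ge2r$, so the last two terms of (1) are at most $e^{-2r}$ and $e^{-r/4}$. Finally, $\Pr[\mathrm{Bin}(r,p)\ge K]\le(rp)^K/K!$. □

## B. NP-hardness

**Proof of Lemma 2.** A Label Cover instance is a simple bipartite graph on $X\cup Y$, regular on each side, with a map $\phi_{xy}:\Sigma\to\Sigma'$ for each edge, where $|\Sigma|\ge2$. A labeling satisfies $xy$ if $\phi_{xy}$ sends the label of $x$ to that of $y$. For every $\delta>0$, there are constant alphabets and degrees for which it is NP-hard to distinguish fully satisfiable instances from those where at most a $\delta$ fraction of edges can be satisfied (Raz, 1998; Feige, 1998). Take $\delta<1/(4r^3)$. By taking disjoint copies, assume $|X|\ge k_0$.

*The conflict graph.* Join distinct points $(x,\sigma)$ and $(x',\sigma')$ of $X\times\Sigma$ if $x=x'$, or if $\phi_{xy}(\sigma)\ne\phi_{x'y}(\sigma')$ for a common neighbor $y$. This graph has bounded degree. A satisfying labeling gives an independent set of size $|X|$.

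In the No case, every set of at least $|X|/(4r)$ points contains an $r$-clique. Suppose one does not. It has fewer than $r$ labels for each $x$, so it supplies a label to at least $|X|/(4r^2)$ vertices. Choose one label for each. At any $y$, these labels have fewer than $r$ distinct images, or they would give a clique. Give $y$ the most frequent image. By regularity, this satisfies at least a $1/(4r^3)$ fraction of the edges, a contradiction.

Order the points of each $r$-clique arbitrarily. Greedily color the $r$-cliques with a constant number $C$ of colors so that intersecting cliques get different colors.

*A gadget of constant size.* Put $\xi=1/(4r|\Sigma|)$. We need an even $N$ and a family of $C$-colored tuples in $[N]^r$ such that:

- (i) each tuple has distinct coordinates, and the tuples form a hypergraph of girth greater than $2r$;
- (ii) every box $U_1\times\dots\times U_r$ with all $|U_i|\ge\xi N$ contains a tuple of each color.

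For each color, draw $LN$ independent uniform tuples, where $L=\lceil8r\xi^{-r}\rceil$. A given box gets fewer than $4rN$ tuples of a given color with probability at most $e^{-rN}$. There are at most $C2^{rN}$ choices of box and color, so with probability $1-o(1)$ this never happens.

The expected number of tuples with a repeated coordinate is at most $CLr^2$. The expected number of cycles of length $\ell$ is at most $(CLN)^\ell(r^2/N)^\ell$. Neither bound depends on $N$. By Markov's inequality, with probability at least $1/2$ we obtain (i) by deleting a number of tuples bounded independently of $N$. For large $N$, property (ii) survives these deletions. The gadget depends only on $r$, so it can be built into the reduction.

*The hypergraph.* Let $V=(X\times\Sigma)\times[N]$ and $k=|X|N$. For each clique $(u_1,\dots,u_r)$ and each tuple $(t_1,\dots,t_r)$ of the same color, create the edge $\{(u_1,t_1),\dots,(u_r,t_r)\}$. The conditions on $n$ and $k$ hold.

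Map each vertex to its coordinate in $[N]$, and each edge to its tuple. This map between incidence graphs is injective on every neighborhood. At an edge, this is because tuples have distinct coordinates. At a vertex, it is because intersecting cliques have different colors. Thus degrees are bounded. Moreover, a cycle maps to a closed non-backtracking walk, which contains a cycle of no greater length. By (i), the girth exceeds $2r$.

In the Yes case, take $T$ to be the independent set times $[N]$. In the No case, let $|S|\ge k/(2r)$, and call $u\in X\times\Sigma$ *heavy* if $S$ contains at least $\xi N$ vertices of $\{u\}\times[N]$. The other points account for at most $k/(4r)$ vertices of $S$, so at least $|X|/(4r)$ points are heavy. They contain an $r$-clique, and (ii) then gives an edge inside $S$. □

**Proof of Lemma 3.** Normalization and monotonicity are immediate. A subhypergraph of cost less than $r$ has fewer than $(r-1)/d\le r$ edges. So we can evaluate $f_d(S)$ by enumerating such edge sets $\mathcal E$, with $U=S\cup\bigcup\mathcal E$.

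If $f_d(S)=r$ or $f_d(S')=r$, the submodular inequality follows from monotonicity and $f_d\le r$. Otherwise take optimal subhypergraphs for $S$ and $S'$. Their union has fewer than $2r$ edges, so it and all its subhypergraphs are acyclic. An acyclic $(U,\mathcal E)$ has $|U|-(r-1)|\mathcal E|$ components, and therefore costs

$$|U|-(r-1-d)|\mathcal E|.$$

This expression is modular, so the costs of the union and the intersection sum to $f_d(S)+f_d(S')$. They contain $S\cup S'$ and $S\cap S'$ respectively, which proves submodularity.

Finally, $f_1$ is integer valued and at most one on singletons, so it is a matroid rank function. □

**Proof of Lemma 4.** Take a largest set $M$ of disjoint pairs in $W$ such that $G+M$ has girth greater than $2r$. Every ball of radius $2r$ in $G+M$ has at most $b$ vertices.

Suppose that $M$ does not cover $W$. By parity, there are two unmatched vertices $u,v\in W$. Every unmatched vertex of $W$ is within distance $2r$ of $u$, since otherwise it could be paired with $u$. Hence $|M|\ge5b/2>2b$, and some $xy\in M$ has both ends at distance greater than $2r$ from both $u$ and $v$.

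Replace $xy$ by $ux$ and $vy$. A cycle using exactly one new pair contains an old path from $u$ to $x$ or from $v$ to $y$, so its length exceeds $2r$. A cycle using both contains a path in $G+M-xy$ from $x$ to $v$ or to $y$. A path to $v$ has length greater than $2r$. A path to $y$ has length at least $2r$, since it forms a cycle with $xy$ in $G+M$. Thus the girth still exceeds $2r$, contradicting the choice of $M$. □

**Proof of Theorem 2.** Apply Lemma 2 with $k_0=6b\ge4r$, and use $f_d$. We show that $\mathrm{OPT}_r=r$ in the Yes case and $\mathrm{OPT}_r\le1+d$ in the No case. The two choices of $d$ then give the two claims. For partitions, set $m=(n+k)/2$.

*Yes.* Use the $k$ singletons of $T$, and the pairs given by Lemma 4 for $W=V\setminus T$. Let $S$ be the union of $j$ pairs and $r-j$ singletons. Suppose that $(U,\mathcal E)$ contains $S$ and costs less than $r$.

Adding the $j$ pairs as edges gives a hypergraph with fewer than $2r$ edges, which is therefore acyclic. Each pair thus merges two components, and

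$$\mathrm{cost}(U,\mathcal E)=j+\sum_\Gamma(1+d\,e_\Gamma).$$

Here $\Gamma$ ranges over the components after merging, and $e_\Gamma$ counts their edges from $\mathcal E$.

Suppose $\Gamma$ contains $t\le r$ of the chosen singletons. If $t\le1$, its term is at least $t$. If $t\ge2$, each of these singletons lies in an edge of $\mathcal E$, since it is neither isolated nor in a pair. No edge contains two of them, so $e_\Gamma\ge t$, and the term is at least $1+(1-1/r)t\ge t$. The cost is therefore at least $j+(r-j)=r$, a contradiction.

*No.* Suppose a partition has $z$ empty blocks and $w$ singletons. Then $n\ge w+2(m-w-z)$, so $w+2z\ge k$. If $z\ge r$, its value is zero. Otherwise $w\ge k-2r\ge k/2$, so $r$ of the singletons form an edge, of value at most $1+d$.

*The list model.* Set $m=k$. In the Yes case, use the singletons of $T$ and the argument above with $j=0$. In the No case, if $r$ blocks coincide, the value is at most one. Otherwise there are at least $k/r-1\ge k/(2r)$ distinct singleton blocks, and $r$ of them form an edge. □

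## C. Algorithms

**Proof of Theorem 3.** The step size is

$$\theta=\min_{S:\,S\cap H\ne\emptyset}\frac{f(S)-y(S)}{|S\cap H|}.$$

The denominator takes at most $m$ values, so the discrete Newton method finds $\theta$ and a minimizer with $O(m)$ submodular minimizations, each of which takes polynomial time (Fujishige, 2005). After the step, that minimizer is tight and contains some $h_i$.

For the second inequality of the theorem, note that in any partition at least $r$ blocks avoid a given set $D$ of size at most $m-r$. Hence $\mathrm{OPT}_r\le f(V\setminus D)$.

For the first inequality, fix $I$ with $|I|=r$. If $n\le m$, take $D=V\setminus A_I$. Otherwise consider the end of the algorithm. Each step raised every block's weight equally, so all the $y(A_i)$ have a common value $t$. Thus

$$f(A_I)\ge y(A_I)=rt.$$

Tight sets stay tight, because $y$ only increases and remains in $P$. By submodularity they are closed under union. So the union $T$ of all tight sets is tight, and it contains every element other than the final $h_1,\dots,h_m$.

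Let $D=\{h_j:j\notin I\}$. Then $|D|=m-r$ and $V\setminus D\subseteq A_I\cup T$. Therefore

$$
\begin{aligned}
f(V\setminus D)&\le f(A_I)+f(T)-f(A_I\cap T)\\
&\le f(A_I)+y(T\setminus A_I)\\
&\le f(A_I)+(m-r)t\ \le\ \frac mr\,f(A_I).\qquad\square
\end{aligned}
$$

**Proof of Lemma 5.** By subadditivity, fewer than $r$ blocks of an optimal partition have value below $\mathrm{OPT}_r/r$. So the order-one problem with $m-r+1$ blocks has optimum at least $\mathrm{OPT}_r/r$. Apply the $2/5$-approximation for that problem (Boehmer, 2026, Theorem 1.1), and append $r-1$ empty blocks. Any $r$ blocks include one of value at least $2\,\mathrm{OPT}_r/(5r)$. □

**Proof of Corollary 1.** For the guarantee, use Theorem 3 or Lemma 5, whichever has the larger ratio.

For the converse, apply Theorem 1 with $Q=(3m/2)^q$. An algorithm's ratio is at most the threshold in that theorem plus the probability of reaching it.

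In case 1, this probability is $m^{-\omega(1)}$ for each fixed $\epsilon$, by part (a). Cases 2 and 3 are trivial when $m<24r$, and otherwise we use part (b). Take $K=\lceil(q+1)/(2\delta)\rceil$ in case 2, and $K=\lceil8er^2/m+\log_2(Qm)\rceil$ in case 3. Using $K!\ge(K/e)^K$, the probability is $O(1/m)+2e^{-r/4}=O(1/r)$ in both cases. □

**Proof of Theorem 4.** Given a threshold $\theta$, proceed as follows. If some $B\in\mathcal B$ has $f(B)\ge\theta$, use it $m$ times.

Otherwise, call $B$ and $B'$ *close* if $f(B\cup B')<\theta$, so that each member is close to itself. Scan $\mathcal B$ in non-increasing order of value, keeping a member if it is not close to one already kept. If at least $m/(r-1)$ members are kept, form $m$ blocks by using each at most $r-1$ times. Any $r$ blocks then include two different kept members. Thus a successful run has $F_r\ge\theta$.

We may assume $\mathrm{OPT}_r>0$, and scale so that $\mathrm{OPT}_r=r$. We claim that $\theta=2-1/r$ succeeds. If the scan takes place, assign each block $O_i$ of an optimal grouping to a kept member $B$ that is close to it and has $f(B)\ge f(O_i)$. The scanning order guarantees that one exists.

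Suppose that $r$ blocks, indexed by $I$, are assigned to the same $B$. If $f(B)<1$, subadditivity gives $f(O_I)<r$. If $f(B)\ge1$, then

$$f(O_I)\le f(B)+\sum_{i\in I}\big(f(B\cup O_i)-f(B)\big)<r\theta-(r-1)f(B)\le r.$$

Both contradict $\mathrm{OPT}_r=r$, so at least $m/(r-1)$ members are kept.

Since this run succeeds, some value $f(B\cup B')$ is at least $\theta$, where $B=B'$ is allowed. Using the least such value as the threshold gives the same run. It therefore suffices to try these $|\mathcal B|^2$ values, and return the successful run with the largest threshold. □

## D. The Average Objective

**Proof of Theorem 5.** Let $(O_1,\dots,O_m)$ maximize $\bar F_r$, and let $g(j)$ be the average of $f(O_J)$ over $|J|=j$. Then $g(0)=0$, and $g$ is non-decreasing and concave. Hence $g(j)\ge g(r)\min\{j,r\}/r$.

In a random partition, a union $A_I$ of $r$ blocks contains each element independently with probability $p=r/m$. For a submodular $h$ and an independent $p$-sample $O(p)$ of a set $O$, we have $\mathbb Eh(O(p))\ge(1-p)h(\emptyset)+p\,h(O)$ (Feige et al., 2011). Applying this to $O_1,\dots,O_m$ in turn gives

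$$\mathbb Ef(A_I)\ge\mathbb E\,g(\mathrm{Bin}(m,p))\ge\gamma_{r,m}\,g(r).$$

For the converse, let $\Phi$ be the multilinear extension of $J\mapsto\min\{|J|,r\}$ on $[m]$, and put $\psi(p)=\Phi(p\mathbf 1)$. Then $\psi(r/m)=r\gamma_{r,m}$, and $\psi$ is concave because $\psi'(p)=m\Pr[\mathrm{Bin}(m-1,p)<r]$ is non-increasing. Write $\bar x$ for the vector whose coordinates all equal the mean of $x$.

Lemmas 3.1 and 3.2 of Vondrák (2013) give, for each $\eta>0$, a number $\delta>0$ and a function $\hat\Phi$ on $[0,1]^m$ such that:

- $|\hat\Phi-\Phi|\le\eta$ everywhere;
- $\hat\Phi(x)=\hat\Phi(\bar x)$ whenever $\|x-\bar x\|^2\le\delta$;
- for any partition of $V$ into sets $O_1,\dots,O_m$ of size $N$, the function $S\mapsto\hat\Phi(x(S))$ is monotone submodular, where $x_i(S)=|S\cap O_i|/N$.

Choose this partition uniformly at random, and put $f(S)=\hat\Phi(x(S))-\hat\Phi(0)$. The hidden partition has $\bar F_r\ge F_r\ge r-2\eta$.

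By Hoeffding's inequality, a fixed $S$ has $\|x(S)-\bar x(S)\|^2\le\delta$ except with probability $e^{-\Omega(N)}$. In that case, $f(S)$ is a fixed function of $|S|$, and is at most $\psi(|S|/n)+2\eta$.

As in Appendix A, run the algorithm against these fixed answers, counting its $\binom mr$ output unions as additional queries. With probability $1-o(1)$, all the answers agree with $f$. The average of $|A_I|/n$ is $r/m$, so Jensen's inequality gives

$$F_r(\pi)\le\bar F_r(\pi)\le r\gamma_{r,m}+2\eta.$$

Since $f\le r+2\eta$, taking $\eta$ small and then $N$ large completes the proof. □
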